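\documentclass[10pt,journal]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large \bf On the Blind Interpolation of Tall Multirate Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the samples that a tall multirate linear system does not deliver are determined by those that it does, when neither the model nor the input is known. The data are exact and the input is arbitrary. The only prior knowledge is the number $m$ of inputs and the state dimension $n$. Suppose that $p_1\ge1$ outputs are measured at every instant and the others at every $N$-th instant. For generic parameter matrices the answer is positive if $p_1\ge m$. If $p_1<m$, it is positive exactly when the interval $[\lceil n/m\rceil+1,\ \lfloor n/(m-p_1)\rfloor+1]$ contains two multiples of $N$ and is longer than $N$. This condition is not monotone in $n$. It follows from a criterion in terms of two Kronecker indices, which applies to every reachable system satisfying a zero-freeness condition. For an arbitrary tall pattern of period $N$ and generic systems with $n\ge 3N^2m^2$, the answer is positive exactly when the gaps between the readings of the individual outputs have no common divisor. The order $N^2m^2$ cannot be improved.
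\end{abstract}

\section{Introduction}

In econometric modeling and in sampled-data control, some components of a vector time series are often recorded less frequently than others. A typical request is then to fill in what was not recorded, for instance to produce monthly values of a quarterly series. When many series are driven by few inputs, the underlying system is tall and its outputs are redundant, so one may hope to do this exactly.

If the model is known, this is a question about zeros. Zamani, Bottegal and Anderson \cite{zba} considered systems with $n$ states, $m$ inputs, $p_1$ outputs measured at every instant and $p_2$ outputs measured at every $N$-th instant. They determined the generic normal rank and the generic zeros of the blocked system when it is tall, i.e. when $Np_1+p_2>Nm$. Their results imply that, for $n\ge(N-1)(m-p_1)$, each missing sample is generically a finite linear combination of measured ones. The single-rate case had been treated in \cite{ad}, and results for two coprime rates are given in \cite{coprime}.

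The coefficients of these combinations depend on the model, which in practice has to be obtained from the same incomplete data. We therefore ask the following question. \emph{If two systems of the given size explain the same multirate outputs, each with an input of its own, must they agree on the missing samples?} We refer to this as the problem of \emph{blind interpolation}.

Three lines of earlier work are close to it. References \cite{gident}, \cite{arma} and \cite{gersing} establish generic identifiability of high-frequency models from mixed-frequency data. They work with second moments and assume a white input. References \cite{moulines} and \cite{abed} recover the output space of a tall system from its outputs by subspace methods, but all outputs are available at one rate. Finally, deterministic identification with missing samples is studied in \cite{mark13}, \cite{alsalti}, \cite{mark24} and \cite{okajima}. The guarantees for periodic patterns that we know from this literature concern missing outputs and a measured input, which corresponds to $p_1\ge m$ here. The approach of \cite{mark13} and \cite{alsalti} is to collect the difference equations that involve measured samples only and to generate the others by shifting. A related question for multidimensional systems is studied in \cite{pal}. When $p_1<m$, shifting misses at least $(N-1)(m-p_1)$ of the equations of a zero-free system (Remark \ref{rem:laws}). To the best of our knowledge, no identifiability criterion has been available in this regime without statistical assumptions on the input.

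The main objective of this paper is to give such a criterion. Let $b$ be the largest reachability index of the system, and let $a$ be the smallest right minimal index of its fast subsystem. For reachable two-rate systems with the zero-freeness property found in \cite{zba}, we show that blind interpolation is possible if and only if the interval $[b+1,a+1]$ contains two multiples of $N$ and is longer than $N$. The competing models are not required to be generic or minimal. We then settle the generic tall case for all dimensions, with an outcome that is not a threshold. For monthly and quarterly data with three inputs and two monthly series, blind interpolation is generically possible for $n=6$, impossible for $n=7$, and possible for all $n\ge8$. We also treat arbitrary tall periodic patterns, including coprime rates, for generic systems with $n\ge3N^2m^2$.

Section \ref{sec:form} formulates the problem and reduces it to deciding whether certain periodic maps are time-invariant. Section \ref{sec:two} deals with two rates and Section \ref{sec:general} with arbitrary patterns. Section \ref{sec:concl} concludes, and three proofs are deferred to the appendix.

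\section{Blocked systems and their rivals - formulation and basic lemmas}\label{sec:form}

The underlying system $\Sigma$ is
\begin{equation}\label{eq:sys}
\begin{split}
x(k+1)&=Ax(k)+Bu(k),\\
y(k)&=Cx(k)+Du(k),
\end{split}
\end{equation}
with $x(k)\in\RR^n$, $u(k)\in\RR^m$ and $y(k)\in\RR^p$. Its \emph{behavior} $\cB(\Sigma)$ is the set of outputs of its trajectories on $\ZZ$. A property is \emph{generic} if it holds for all $(A,B,C,D)$ outside a proper algebraic set. We write $t_+=\max\{t,0\}$.

Fix $N\ge2$. The sample $y_i(k)$ is \emph{measured} if $k\in T_i$, where $T_i\subseteq\ZZ$ is nonempty and $T_i+N=T_i$. Let $c(k)$ be the number of samples measured at time $k$. The pattern is \emph{tall} if
\[
c(0)+c(1)+\dots+c(N-1)>Nm ,
\]
which forces $p>m$. In the \emph{two-rate pattern}, $p=p_1+p_2$ with $p_1,p_2\ge1$, and $T_i=\ZZ$ for $i\le p_1$ while $T_i=N\ZZ$ for $i>p_1$. The first $p_1$ rows of $C$ and $D$ are then denoted by $C^f$ and $D^f$.

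\begin{definition}\label{def:rival}
A \emph{rival} of $\Sigma$ is a system $\Sigma'$ of the form \eqref{eq:sys}, with $m$ inputs, $p$ outputs and at most $n$ states, which has the following property. For every $y\in\cB(\Sigma)$ and every finite time interval, some trajectory of $\Sigma'$ on that interval has the same measured samples as $y$.

The system $\Sigma$ is \emph{blindly interpolable} if, for every rival $\Sigma'$, any $y\in\cB(\Sigma)$ and $y'\in\cB(\Sigma')$ with the same measured samples are equal.
\end{definition}

Models with fewer inputs are included, since zero columns may be added to their matrices. Corollary \ref{cor:finite} below deals with models that are only known to fit one finite record.

For $\tau\in\{1,\dots,N\}$, the blocked system $(A_\tau,B_\tau,C_\tau,D_\tau)$ maps $x(\tau)$ and $u(\tau),\dots,u(\tau+N-1)$ to $x(\tau+N)$ and the samples measured at times $\tau,\dots,\tau+N-1$. Its system matrix is
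\[
M_\tau(Z)=\begin{bmatrix}ZI-A_\tau&-B_\tau\\ C_\tau&D_\tau\end{bmatrix}.
\]
For the two-rate pattern we use the following form of zero-freeness.

\smallskip
\noindent\textbf{Condition (Z).} $M_N(Z)$ has full column rank for every $Z\in\CC$, and $D_1$ has full column rank.
\smallskip

The next statement collects the results of \cite{zba} on the normal rank, on finite nonzero zeros, on zeros at the origin for $\tau=N$, and on zeros at infinity for $\tau=1$.

\begin{theorem}[\cite{zba}]\label{thm:zba}
For a tall two-rate pattern with $n\ge(N-1)(m-p_1)$, Condition (Z) holds generically.
\end{theorem}

\subsection{A polynomial description}

Let $(A,B)$ be reachable, with reachability indices $b=b_1\ge\dots\ge b_m\ge0$, whose sum is $n$. Let $\sigma$ be the forward shift, and let $\Psi(z)$ be block diagonal with blocks $[1\ z\ \cdots\ z^{b_j}]^T$. By the controller canonical form \cite{kailath}, there is a constant nonsingular matrix $S$ such that the trajectories of $\Sigma$ are exactly
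\begin{equation}\label{eq:image}
\begin{bmatrix}x\\u\end{bmatrix}=S\Psi(\sigma)\ell,\quad y=P(\sigma)\ell,\quad P\triangleq[C\ D]S\Psi ,
\end{equation}
where $\ell:\ZZ\to\RR^m$ is arbitrary. The state $x(k)$ depends only on the values $\ell_j(k+i)$ with $0\le i<b_j$. Every trajectory on an interval extends to $\ZZ$.

Put $R=\RR[z,z^{-1}]$, $Z=z^N$ and $\cE=R^{1\times m}$, with unit rows $e_1,\dots,e_m$. We identify a sequence $\ell$ with the linear functional $\lambda$ on $\cE$ given by $\lambda(z^ke_j)=\ell_j(k)$. If $f_1,\dots,f_p$ are the rows of $P$, then
\[
y_i(k)=\lambda(z^kf_i).
\]
Accordingly, $z^kf_i$ is called a \emph{measured element} when $k\in T_i$. Define
\[
\cE_{\ge k}=z^k\RR[z]^{1\times m},\qquad
\cE_{\le k}=\bigoplus_j z^{k+b_j}\RR[z^{-1}]e_j .
\]
Counting monomials gives
\begin{equation}\label{eq:dim}
\dim(\cE_{\ge k}\cap\cE_{\le l})=\sum_j(b_j+l-k+1)_+ .
\end{equation}
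The rows of $S\Psi$ form a basis of $W\triangleq\cE_{\ge0}\cap\cE_{\le0}$. Thus, for fixed $(A,B)$, choosing $[C\ D]$ is the same as choosing $f_1,\dots,f_p\in W$.

For generic $(A,B)$ the indices $b_j$ differ by at most one, so that $b=\lceil n/m\rceil$, and $S$ can be chosen to depend rationally on $(A,B)$. A generic property of $(f_1,\dots,f_p)\in W^p$ is therefore a generic property of $\Sigma$. If $p>m$, then generically $P(z)$ has full column rank at every $z\in\CC$, because tall single-rate systems are generically zero-free \cite{ad}. In that case
\begin{equation}\label{eq:gen}
Rf_1+\dots+Rf_p=\cE .
\end{equation}

An $\RR$-linear map between spaces of Laurent polynomial vectors is called \emph{periodic} if it commutes with multiplication by $Z$, and \emph{time-invariant} if it commutes with multiplication by $z$. A row $\rho\in R^{1\times p}$ is \emph{visible} if each $\rho_i$ contains only powers $z^k$ with $k\in T_i$. It is a \emph{visible law} of $\Sigma$ if in addition $\rho P=0$. The visible laws are the linear relations among the measured samples.

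\begin{definition}
A reachable system is \emph{reconstructible at} $(\alpha,\beta)\in\ZZ^2$ if the measured elements with $k\ge\alpha$ span $\cE_{\ge\alpha}$ over $\RR$, and those with $k\le\beta$ span $\cE_{\le\beta}$.
\end{definition}

This property depends only on $\alpha$ and $\beta$ modulo $N$. It implies that the measured elements span $\cE$, and in particular it implies \eqref{eq:gen}.

\begin{lemma}\label{lem:test}
A reachable system is reconstructible at $(\alpha,\beta)$ if the following hold for all complex sequences $\ell$.
\begin{enumerate}
\item If $\sigma^N\ell=Z_0\ell$ with $Z_0\ne0$ and all measured samples vanish, then $\ell=0$.
\item If $\ell(k)=0$ for $k\ge\alpha+N$ and the measured samples at times $k\ge\alpha$ vanish, then $\ell(k)=0$ for $k\ge\alpha$.
\item If $\ell_j(k+b_j)=0$ for all $j$ and all $k\le\beta-N$, and the measured samples at times $k\le\beta$ vanish, then $\ell_j(k+b_j)=0$ for all $j$ and all $k\le\beta$.
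\end{enumerate}
In particular, a reachable two-rate system satisfying (Z) is reconstructible at $(0,0)$.
\end{lemma}

\begin{IEEEproof}
The quotient of $\cE_{\ge\alpha}$ by the span of the measured elements with $k\ge\alpha$ is a finitely generated $\RR[Z]$-module. If it is nonzero, it has a simple quotient. This gives a nonzero $\RR$-linear map $\lambda:\cE_{\ge\alpha}\to\CC$ that vanishes on those elements and satisfies $\lambda(Zv)=Z_0\lambda(v)$ for some $Z_0\in\CC$. If $Z_0\ne0$, this rule extends $\lambda$ to $\cE$ and contradicts 1). If $Z_0=0$, it contradicts 2). The same argument over $\RR[Z^{-1}]$, with 3) in place of 2), applies to $\cE_{\le\beta}$.

Now assume (Z) and take $\alpha=\beta=0$. In 1) and 2) we have $x(N)=Z_0x(0)$, with $Z_0=0$ in 2). Hence $(x(0),u(0),\dots,u(N-1))$ lies in the kernel of $M_N(Z_0)$ and is zero. So $\ell(k)=0$ for $0\le k<N$, as required. In 3) we have $x(1-N)=0$. Since $D_1$ has full column rank, $u$ and $x$ vanish at times $1-N,\dots,0$, and the conclusion follows from \eqref{eq:image}.
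\end{IEEEproof}

\subsection{Rivals and periodic maps}

The first lemma below describes all rivals of a reconstructible system, and the second constructs rivals. Primes mark the objects associated with $\Sigma'$.

\begin{lemma}\label{lem:rival}
Let $\Sigma$ be reconstructible at $(\alpha,\beta)$ and let $\Sigma'$ be a rival. Then $\Sigma'$ is reachable with $n$ states, and there is a periodic bijection $g:\cE\to\cE'$ such that
\begin{gather}
g(z^kf_i)=z^kf_i'\qquad(k\in T_i,\ 1\le i\le p),\label{eq:g1}\\
g(\cE_{\ge\alpha})=\cE'_{\ge\alpha},\qquad g(\cE_{\le\beta})=\cE'_{\le\beta}.\label{eq:g2}
\end{gather}
If $g$ is time-invariant, then $\cB(\Sigma')=\cB(\Sigma)$. If this is so for every rival, then $\Sigma$ is blindly interpolable.
\end{lemma}

\begin{IEEEproof}
For the moment let $P'$ and $\cE'$ refer to the reachable part of $\Sigma'$, which has $n'\le n$ states. Let $\rho$ be visible with $\rho P'=0$, and let $\chi$ be the characteristic polynomial of $(A')^N$. By the Cayley--Hamilton theorem, $\chi(\sigma^N)$ maps a trajectory of $\Sigma'$ to a trajectory of its reachable part on a shorter interval. Hence
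\[
(\rho(\sigma)\chi(\sigma^N)y')(0)=0
\]
for every output $y'$ of $\Sigma'$ on a sufficiently large interval. This relation involves measured samples only, so it also holds on $\cB(\Sigma)$. Thus $\chi(Z)\rho P=0$, and so $\rho P=0$.

It follows that $\rho P'\mapsto\rho P$, for visible $\rho$, is a well-defined periodic map from an $\RR[Z,Z^{-1}]$-submodule of $\cE'$ onto $\cE$. Both $\cE$ and $\cE'$ are free of rank $Nm$ over this ring. The kernel is therefore torsion-free of rank zero, i.e. it is zero. The inverse map $g:\cE\to\cE'$ is injective and satisfies \eqref{eq:g1}.

Let $k\le l$ with $k\equiv\alpha$ and $l\equiv\beta$ modulo $N$. By reconstructibility and \eqref{eq:g1}, $g$ maps $\cE_{\ge k}$ into $\cE'_{\ge k}$ and $\cE_{\le l}$ into $\cE'_{\le l}$. By \eqref{eq:dim}, the two intersections $\cE_{\ge k}\cap\cE_{\le l}$ and $\cE'_{\ge k}\cap\cE'_{\le l}$ have dimensions $n+m(l-k+1)$ and $n'+m(l-k+1)$. Hence $n'=n$, so $\Sigma'$ is reachable, and $g$ maps the first intersection onto the second. Taking unions over $k$ and $l$ gives \eqref{eq:g2} and surjectivity.

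If $g$ is time-invariant, then $P'=PG$ with $G$ invertible over $R$, so the behaviors are equal. For $y,y'$ as in Definition \ref{def:rival}, the difference $y-y'$ then lies in $\cB(\Sigma)$ and has zero measured samples. It is zero because the measured elements span $\cE$.
\end{IEEEproof}

\begin{lemma}\label{lem:amb}
Let $\Sigma$ be reachable and satisfy \eqref{eq:gen}. Suppose that a periodic map $h:\cE\to R$ is not time-invariant, and that
\begin{equation}\label{eq:hq}
h(z^kf_i)=z^kq_i\qquad(k\in T_i,\ 1\le i\le p)
\end{equation}
for some polynomials $q_i$ of degree at most $b$. Then $\Sigma$ is not blindly interpolable.
\end{lemma}

\begin{IEEEproof}
Let $g(v)=v+\varepsilon h(v)e_1$. Its determinant over $\RR[Z,Z^{-1}]$ is a polynomial in $\varepsilon$ which equals $1$ at $\varepsilon=0$. So $g$ is injective for all small $\varepsilon$; fix such an $\varepsilon\ne0$. The rows $f_i'=f_i+\varepsilon q_ie_1$ belong to $W$ and define a system $\Sigma'$ with the same pair $(A,B)$. Moreover \eqref{eq:g1} holds.

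Thus a functional $\lambda'$ produces in $\Sigma'$ the same measured samples as $\lambda'\circ g$ produces in $\Sigma$. Every functional on $\cE$ has the form $\lambda'\circ g$, because $g$ is injective. Hence $\Sigma'$ is a rival. If the two outputs were equal for every $\lambda'$, then \eqref{eq:hq} would hold for all $k\in\ZZ$. By \eqref{eq:gen}, $h$ would be time-invariant.
\end{IEEEproof}

Note that this rival is arbitrarily close to $\Sigma$ and has exactly the same set of measured sequences.

\section{Blind interpolation with generic parameters - two output rates}\label{sec:two}

In this section the pattern is the two-rate pattern. We first obtain a criterion for an individual reachable system, and then evaluate it for generic parameter matrices.

Let $a_1,\dots,a_r$ be the right minimal indices of the fast system matrix
\begin{equation}\label{eq:pencil}
\begin{bmatrix}zI-A&-B\\ C^f&D^f\end{bmatrix},
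\end{equation}
i.e. the column degrees of a minimal polynomial basis of its right kernel \cite{forney}. Put $a=\min_ia_i$, with $a=\infty$ if $r=0$. Define
\begin{equation}\label{eq:gamma}
\gamma(a)=\begin{cases}
a-N,& \text{if $N$ divides $a+1$},\\
N\lfloor a/N\rfloor-N,&\text{otherwise},
\end{cases}
\end{equation}
and $\gamma(\infty)=\infty$. The function $\gamma$ is nondecreasing, and
\begin{equation}\label{eq:gbounds}
a-2N+2\le\gamma(a)\le a-N .
\end{equation}
The inequality $b<\gamma(a)$ says precisely that the interval $[b+1,a+1]$ contains two multiples of $N$ and has length $a-b>N$.

Let $\cF$ be the set of $v\in\cE$ such that $\varphi(Z)v\in Rf_1+\dots+Rf_{p_1}$ for some nonzero polynomial $\varphi$.

\begin{lemma}\label{lem:kappa}
There is a surjective time-invariant map $\kappa:\cE\to R^{1\times r}$ with kernel $\cF$ such that
\[
\kappa(\cE_{\ge0})=\RR[z]^{1\times r},\qquad
\kappa(\cE_{\le0})=\bigoplus_{i=1}^r z^{a_i}\RR[z^{-1}].
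\]
\end{lemma}

\begin{IEEEproof}
Let $V(z)$ be a minimal basis of the right kernel of \eqref{eq:pencil}, and let $P^f$ consist of the first $p_1$ rows of $P$. The columns of $S\Psi$ span the kernel of $[zI-A\ \ {-B}]$, and $\Psi$ contains the rows of $I_m$. Hence $V=S\Psi K$, where $K$ is polynomial and its columns form a basis of the rational kernel of $P^f$.

Put $\kappa(v)=vK$. Its kernel consists of the elements of $\cE$ in the rational row space of $P^f$. This set is $\cF$, since every nonzero polynomial in $z$ divides a nonzero polynomial in $Z$.

The space $\kappa(W)$ is the real span of the rows of $V$. A minimal basis has full column rank at every point and is column reduced \cite{forney}. Thus $V$ has a left inverse over $\RR[z]$, and $V\diag(z^{-a_i})$ has one over $\RR[z^{-1}]$. Since $W$ generates $\cE_{\ge0}$ over $\RR[z]$ and $\cE_{\le0}$ over $\RR[z^{-1}]$, the two formulas follow, and so does surjectivity.
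\end{IEEEproof}

For $d\ge0$, let $\cG_d$ be the space of periodic maps $h:\cE\to R$ such that
\begin{gather}
h(z^kf_i)=z^kh(f_i)\qquad(k\in\ZZ,\ i\le p_1),\label{eq:G1}\\
h(\cE_{\ge0})\subseteq\RR[z],\qquad h(\cE_{\le0})\subseteq z^d\RR[z^{-1}].\label{eq:G2}
\end{gather}
Let $\cT_d$ be the subspace of time-invariant maps in $\cG_d$. These are the maps $v\mapsto vw$ with $w\in\RR[z]^m$ and $\deg w_j\le d-b_j$. The following proposition counts the remaining ones. For an integer $a=\bar aN+t$ with $0\le t<N$, put
\begin{equation}\label{eq:delta}
\begin{split}
\delta(a,d)={}&(N-1-t)\big(d+1-(\bar a-1)N\big)_+\\
&+t\,\big(d+2-\bar aN\big)_+ .
\end{split}
\end{equation}
By inspection, $\delta(a,d)=0$ if and only if $d<\gamma(a)$.

\begin{proposition}\label{prop:count}
For every reachable system and every $d\ge0$,
\[
\dim(\cG_d/\cT_d)\le\sum_{i=1}^r\delta(a_i,d),
\]
with equality if $d\ge b-1$. In particular, $\cG_d=\cT_d$ if $d<\gamma(a)$, and $\cG_b\ne\cT_b$ if $b\ge\gamma(a)$.
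\end{proposition}

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

We can now state the central result.

\begin{theorem}\label{thm:index}
Consider the two-rate pattern and a reachable system $\Sigma$ satisfying (Z). Then $\Sigma$ is blindly interpolable if and only if
\begin{equation}\label{eq:crit}
b<\gamma(a).
\end{equation}
In that case every rival is reachable and has the same behavior as $\Sigma$. The necessity of \eqref{eq:crit} remains valid if (Z) is replaced by \eqref{eq:gen}.
\end{theorem}

\begin{IEEEproof}
Suppose first that $b\ge\gamma(a)$ and that \eqref{eq:gen} holds, as it does under (Z). Proposition \ref{prop:count} gives $h\in\cG_b\setminus\cT_b$. By \eqref{eq:G2}, $q_i=h(f_i)$ is a polynomial of degree at most $b$. Equation \eqref{eq:hq} holds for the fast outputs by \eqref{eq:G1}, and for the slow outputs by periodicity. Lemma \ref{lem:amb} shows that $\Sigma$ is not blindly interpolable.

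Now assume (Z) and \eqref{eq:crit}, and let $\Sigma'$ be a rival. Lemmas \ref{lem:test} and \ref{lem:rival} provide a periodic bijection $g$ satisfying \eqref{eq:g1} and \eqref{eq:g2} with $\alpha=\beta=0$. We have to show that $g$ is time-invariant.

Each of the $m$ components of $g$ belongs to $\cG_{b'}$, and each component of $g^{-1}$ belongs to $\cG'_b$. By Proposition \ref{prop:count}, it is enough to prove that
\begin{equation}\label{eq:either}
b'<\gamma(a)\qquad\text{or}\qquad b<\gamma(a').
\end{equation}
This is clear if $a=\infty$. Otherwise we distinguish two cases.

If $N$ does not divide $a+1$, then $k=\gamma(a)$ is a multiple of $N$. By \eqref{eq:dim}, the inequality $b<k$ is equivalent to $\cE_{\ge k}\cap\cE_{\le0}=0$. This property is preserved by $g$, so $b'<\gamma(a)$.

If $N$ divides $a+1$, put $k=a+1$. By Lemma \ref{lem:kappa}, the equality
\[
\cF+\cE_{\le0}+\cE_{\ge k}=\cE
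\]
holds for a reachable system exactly when all its indices $a_i$ are at least $k-1$. So it holds for $\Sigma$. We have $g(\cF)=\cF'$ by \eqref{eq:g1} and periodicity, so it also holds for $\Sigma'$. Hence $a'\ge a$ and $b<\gamma(a)\le\gamma(a')$. This proves \eqref{eq:either}.
\end{IEEEproof}

The generic value of $a$ depends on the sign of $m-p_1$, and we consider the two possibilities in turn.

\subsection{Case $p_1\ge m$}

Here $m$ of the fast outputs can play the role of a measured input, and the answer is the expected one.

\begin{theorem}\label{thm:easy}
For the two-rate pattern with $p_1\ge m$, a generic system is blindly interpolable.
\end{theorem}

\begin{IEEEproof}
The pattern is tall, and (Z) holds generically by Theorem \ref{thm:zba}. Generically $D^f$ has full column rank, so $a=\infty$ and Theorem \ref{thm:index} applies.
\end{IEEEproof}

\subsection{Case $p_1<m$, $Np_1+p_2>Nm$}

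\begin{theorem}\label{thm:main}
Consider the two-rate pattern with $1\le p_1<m$ and $Np_1+p_2>Nm$. If
\begin{equation}\label{eq:main}
\Big\lceil\frac nm\Big\rceil<\gamma\Big(\Big\lfloor\frac n{m-p_1}\Big\rfloor\Big),
\end{equation}
then a generic system is blindly interpolable. If \eqref{eq:main} fails, then a generic system is not blindly interpolable.
\end{theorem}

\begin{IEEEproof}
Generically $\Sigma$ is reachable, $b=\lceil n/m\rceil$, and \eqref{eq:gen} holds. Write $D^f=[D^f_1\ D^f_2]$ with $D^f_1$ square, and partition $B=[B^{(1)}\ B^{(2)}]$ accordingly. Generically $D_1^f$ is nonsingular. Constant row and column operations then reduce \eqref{eq:pencil} to the direct sum of $I_{p_1}$ and $[zI-\tilde A\ \ {-\tilde B}]$, where
\begin{align*}
\tilde A&=A-B^{(1)}(D^f_1)^{-1}C^f,\\
\tilde B&=B^{(2)}-B^{(1)}(D^f_1)^{-1}D^f_2 .
\end{align*}
This rational map takes all values $(\tilde A,\tilde B)$. So the $a_i$ are generically the reachability indices of a generic pair with $m-p_1$ inputs, and $a=\lfloor n/(m-p_1)\rfloor$.

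If \eqref{eq:main} fails, the last assertion of Theorem \ref{thm:index} applies. If \eqref{eq:main} holds, then $a>N$ by \eqref{eq:gbounds}, so $n>N(m-p_1)$. Theorem \ref{thm:zba} gives (Z), and Theorem \ref{thm:index} completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:bounds}
Let $1\le p_1<m$ and $n_*=m(m-p_1)/p_1$. Condition \eqref{eq:main} fails if $n<(N+1)n_*$ and holds if $n\ge2Nn_*$.
\end{corollary}

\begin{IEEEproof}
The generic indices satisfy $n/n_*-2<a-b\le n/n_*$. Now use \eqref{eq:gbounds}.
\end{IEEEproof}

Between these two bounds, an additional state can destroy the property.

\begin{example}
Let $N=3$, $m=3$, $p_1=2$ and $p_2\ge4$. If the model is known, the missing samples are generically determined for all $n\ge2$. For the blind problem, Corollary \ref{cor:bounds} gives a negative answer for $n\le5$ and a positive one for $n\ge9$. The remaining cases have $a=n$ and are as follows.
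\[
\begin{array}{c|ccc}
n&6&7&8\\ \hline
b&2&3&3\\
\gamma(a)&3&3&5\\
\text{blindly interpolable}&\text{yes}&\text{no}&\text{yes}
\end{array}
\]
\end{example}

\begin{remark}
Condition \eqref{eq:main} does not involve $p_2$. Once the pattern is tall, a failure cannot be repaired by adding generic slow outputs that are measured at the same instants.
\end{remark}

\subsection{Recovery from data}

When \eqref{eq:crit} holds, the behavior can be found by linear calculations. Let the rows of $L(z)$ form a basis of the visible laws over $\RR[Z,Z^{-1}]$, and put
\[
\mathcal Q_d=\{q\in\RR[z]^p:\ \deg q\le d,\ Lq=0\}.
\]
Solving $Lq=0$ under a degree bound is the subspace method of \cite{moulines} and \cite{abed}, applied here to the visible laws alone.

\begin{corollary}\label{cor:linear}
Let $\Sigma$ be reachable and satisfy (Z) and \eqref{eq:crit}. Then $b$ is the least $d\ge0$ for which $\mathcal Q_d$ spans a space of dimension $m$ over $\RR(z)$. If the columns of $Q(z)$ form a real basis of $\mathcal Q_b$, then $\cB(\Sigma)$ is the image of $Q(\sigma)$.
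\end{corollary}

\begin{IEEEproof}
For $q\in\mathcal Q_d$, the rule $h(\rho P)=\rho q$, with $\rho$ visible, defines a periodic map on $\cE$. It satisfies \eqref{eq:G1}, and it satisfies \eqref{eq:G2} by reconstructibility. If $d\le b$, then $h\in\cT_d$ by Proposition \ref{prop:count}. Hence
\[
\mathcal Q_d=\{Pw:\ w\in\RR[z]^m,\ \deg w_j\le d-b_j\}\qquad(d\le b).
\]
Since $P$ has rank $m$, the first claim follows. The columns of $Q$ and those of $P$ generate the same module, which gives the second.
\end{IEEEproof}

\begin{remark}\label{rem:laws}
The visible rows form a free $\RR[Z,Z^{-1}]$-module of rank $Np_1+p_2$. For a reachable system satisfying (Z), this module is mapped onto $\cE$, so $L$ has $p_2-N(m-p_1)$ rows. The behavior obeys $p-m$ independent difference equations. For $p_1<m$, the visible laws and their shifts therefore miss at least $(N-1)(m-p_1)$ of them. Under \eqref{eq:crit} these are nevertheless determined, because all spurious solutions of $Lq=0$ have degree greater than $b$.
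\end{remark}

A single finite record suffices. Recall that a sequence is \emph{persistently exciting of order} $l$ if its Hankel matrix with $l$ block rows has full row rank.

\begin{corollary}\label{cor:finite}
Let $\Sigma$ be reachable and satisfy (Z) and \eqref{eq:crit}. Consider a trajectory on $[0,JN-1]$ whose input, grouped into $J$ blocks of length $N$, is persistently exciting of order $2n+1$. Suppose that a system $\Sigma'$ with $m$ inputs and at most $n$ states has a trajectory on this interval with the same measured samples. Then $\cB(\Sigma')=\cB(\Sigma)$, and the two outputs agree in all entries on $[0,(J-1)N]$.
\end{corollary}

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\section{Blind interpolation with generic parameters - arbitrary periodic patterns}\label{sec:general}

We now allow any tall pattern, so that there need not be a fast output. Let
\[
\nu=\gcd\{k-k':\ k,k'\in T_i,\ 1\le i\le p\}.
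\]
Only differences between readings of the same output enter this definition, and $\nu$ divides $N$. For two output streams with coprime periods, $\nu=1$. We first need a substitute for Theorem \ref{thm:zba}.

\begin{lemma}\label{lem:general}
For every tall pattern there are $\alpha$ and $\beta$ such that a generic system with $n\ge(N-1)m$ is reconstructible at $(\alpha,\beta)$.
\end{lemma}

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:general}
Consider a tall pattern of period $N$.
\begin{enumerate}
\item If $\nu>1$, then for every $n$ a generic system is not blindly interpolable.
\item If $\nu=1$ and $n\ge3N^2m^2$, then a generic system is blindly interpolable.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Let $h(v)$ be obtained from the first entry of $v$ by keeping only the powers $z^k$ with $k$ divisible by $\nu$. Then $h$ commutes with $z^\nu$ but not with $z$. The expression $z^{-k}h(z^kf_i)$ is a polynomial of degree at most $b$. It depends only on $k$ modulo $\nu$, so it is the same for all $k\in T_i$. Lemma \ref{lem:amb} applies.

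2) Generically $b_j\ge b-1$ and $b_j\ge3N^2m$ for all $j$. Let $\cH$ be the finite-dimensional space of periodic maps $h:\cE\to R$ such that every $z^{-k}h(z^ke_j)$ contains only the $3N-1$ powers $z^{1-N},\dots,z^{2N-1}$. This space does not depend on $P$, and it is invariant under $h\mapsto z^{-k}hz^k$. Consider
\[
f^0=\sum_{s=0}^{Nm-1}z^{s(3N-1)}e_{1+\lfloor s/N\rfloor}\in W .
\]
A map $h\in\cH$ sends the terms of $f^0$ to Laurent polynomials with disjoint sets of powers. For each $j$, the exponents attached to $e_j$ run through all residues modulo $N$. Hence $h(f^0)=0$ implies $h=0$. Injectivity of $h\mapsto h(f)$ on $\cH$ is a rank condition on $f\in W$, so it holds for generic $f$. We may therefore assume it for each of $f_1,\dots,f_p$. We also assume the conclusion of Lemma \ref{lem:general}.

Let $\Sigma'$ be a rival and let $g$ be as in Lemma \ref{lem:rival}. Choose $k\equiv\alpha$ and $l\equiv\beta$ modulo $N$ with $b<k-l\le b+N$. Then $\cE_{\ge k}\cap\cE_{\le l}=0$ by \eqref{eq:dim}. The same holds for $\Sigma'$, which gives $b'\le b+N-1$.

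For arbitrary $k$, the element $z^ke_j$ lies in $\cE_{\ge k}\cap\cE_{\le k-b_j}$. Round $k$ down to the class of $\alpha$, and $k-b_j$ up to the class of $\beta$. Then \eqref{eq:g2} yields
\[
g(z^ke_j)\in\cE'_{\ge k-N+1}\cap\cE'_{\le k-b_j+N-1}.
\]
Since $b'-b_j\le N$, every component $h$ of $g$ belongs to $\cH$.

Finally let $k,k'\in T_i$. By \eqref{eq:g1}, the map $z^{-k}hz^k-z^{-k'}hz^{k'}\in\cH$ vanishes at $f_i$, so it is zero. Thus $g$ commutes with $z^{k-k'}$. The integers $t$ for which $g$ commutes with $z^t$ form a group, which therefore contains $\nu=1$. Lemma \ref{lem:rival} completes the proof.
\end{IEEEproof}

The bounds of Corollary \ref{cor:bounds} are linear in $N$. The next result shows that for general patterns the quadratic growth in Theorem \ref{thm:general} is needed.

\begin{proposition}\label{prop:sharp}
Let $p\ge Nm$, $T_1=N\ZZ\cup(N\ZZ+1)$, and $T_i=N\ZZ$ for $i>1$. This pattern is tall and has $\nu=1$. If
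\[
n\le m\big(m(N^2-1)-N-2\big),
\]
then a generic system is not blindly interpolable.
\end{proposition}

\begin{IEEEproof}
Consider the maps $h(v)=\sum_j\theta_j(v_j)$, where $\theta_j:R\to R$ is periodic and maps each of $\RR[z]$ and $z^{b_j}\RR[z^{-1}]$ into itself. For $0\le k<N$, the value $\theta_j(z^k)$ is an arbitrary polynomial of degree at most $k+((b_j-k)\bmod N)$. Summing over $k$ gives $N^2$ free coefficients for each $j$. So these maps $h$ form a space of dimension $mN^2$, in which the time-invariant ones form a subspace of dimension $m$.

Each $q_i=h(f_i)$ is a polynomial of degree at most $b$, and \eqref{eq:hq} reduces to $h(zf_1)=zh(f_1)$. Both sides are polynomials of degree at most $b+N$, so this amounts to $b+N+1$ linear equations. Generically $b=\lceil n/m\rceil$, and the hypothesis gives $mN^2-(b+N+1)>m$. Hence some solution is not time-invariant, and Lemma \ref{lem:amb} applies.
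\end{IEEEproof}

Table \ref{tab} lists the generic results.

\begin{table}[h!]
\caption{Blind interpolation of generic systems under tall patterns.}
\label{tab}
\begin{center}
\begin{tabular}{|l|l|}
\hline
Pattern & Blindly interpolable\\
\hline
Two rates, $p_1\ge m$ & Yes\\
\hline
Two rates, $1\le p_1<m$ & If and only if \eqref{eq:main} holds\\
\hline
Any pattern with $\nu>1$ & No\\
\hline
Any pattern with $\nu=1$ & Yes, provided $n\ge3N^2m^2$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}\label{sec:concl}

We have studied whether exact multirate output data determine the missing samples when only the input and state dimensions are known. For reachable two-rate systems satisfying Condition (Z), the answer is decided by the position of two Kronecker indices relative to the multiples of $N$. This settles the generic tall two-rate problem in all dimensions. In particular, zero-freeness alone is not sufficient when there are fewer fast outputs than inputs. For other tall periodic patterns we have settled the generic problem when $\nu>1$ or $n\ge3N^2m^2$. The exact set of admissible smaller state dimensions for such patterns remains open, as does the sensitivity of the reconstruction to measurement noise.

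\appendix

\subsection{Proof of Proposition \ref{prop:count}}

We first transfer the problem to $R^{1\times r}$ and then count. The transfer is the usual gluing argument for vector bundles on the projective line, written out for Laurent polynomials.

By the definition of $\cF$, a periodic map $h$ satisfies \eqref{eq:G1} if and only if it commutes with $z$ on $\cF$. Put
\[
X_+=\RR[z]^{1\times r},\qquad X_-=\bigoplus_iz^{a_i}\RR[z^{-1}].
\]
By Lemma \ref{lem:kappa}, lifting the generators of $X_\pm$ gives time-invariant right inverses $\pi_\pm$ of $\kappa$ with $\pi_+(X_+)\subseteq\cE_{\ge0}$ and $\pi_-(X_-)\subseteq\cE_{\le0}$.

Let $\cC$ be the space of periodic maps $R^{1\times r}\to R$ modulo the time-invariant ones. Let $\cC_+$ consist of the classes with a representative that maps $X_+$ into $\RR[z]$. Let $\cC_-$ consist of those with a representative that maps $X_-$ into $z^d\RR[z^{-1}]$.

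Take $h\in\cG_d$. Since $\pi_+-\pi_-$ takes values in $\cF$, the map $h\pi_+-h\pi_-$ is time-invariant. So $h\pi_+$ and $h\pi_-$ define the same class, which lies in $\cC_+\cap\cC_-$ by \eqref{eq:G2}. In the decomposition
\[
h=h(1-\pi_+\kappa)+(h\pi_+)\kappa
\]
the first term is time-invariant, because $1-\pi_+\kappa$ takes values in $\cF$. Hence the class is zero exactly when $h\in\cT_d$. We obtain an injection
\begin{equation}\label{eq:inj}
\cG_d/\cT_d\longrightarrow\cC_+\cap\cC_- .
\end{equation}

Suppose that $d\ge b-1$. Take a class in $\cC_+\cap\cC_-$, with representatives $\theta_+$ and $\theta_-$ of the two kinds. The map $(\theta_--\theta_+)\kappa$ has the form $v\mapsto vw$ with $w\in R^m$. Write $w=w_+-w_-$, where $w_+$ contains only nonnegative powers and $w_-$ only negative ones. Define
\[
h(v)=\theta_+\kappa(v)+vw_+=\theta_-\kappa(v)+vw_- .
\]
This map commutes with $z$ on $\cF$. The first expression gives the first inclusion in \eqref{eq:G2}. The second expression gives the second, since $\deg(vw_-)\le b-1\le d$ for $v\in\cE_{\le0}$. Thus $h\in\cG_d$, and $h\pi_+$ represents the given class. So \eqref{eq:inj} is bijective when $d\ge b-1$.

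It remains to show that $\dim(\cC_+\cap\cC_-)=\sum_i\delta(a_i,d)$. The spaces $\cC_\pm$ are direct sums over the $r$ coordinates, so we may take $r=1$ and $a_1=a=\bar aN+t$. A periodic map $\theta:R\to R$ has the form
\[
\theta(z^k)=\sum_{s\in\ZZ}\eta_s(k)z^{k-s},
\]
where the $\eta_s$ are $N$-periodic real sequences and only finitely many are nonzero. It is time-invariant exactly when all $\eta_s$ are constant. Its class is therefore described by the periodic differences $\Delta_s(k)=\eta_s(k+1)-\eta_s(k)$, which are subject only to
\begin{equation}\label{eq:sum}
\Delta_s(0)+\dots+\Delta_s(N-1)=0 .
\end{equation}

The map $\theta$ sends $X_+$ into $\RR[z]$ exactly when $\eta_s(k)=0$ for $0\le k<s$. It sends $X_-$ into $z^d\RR[z^{-1}]$ exactly when $\eta_s(k)=0$ for $d+s<k\le a$. A change of representative adds a constant to each $\eta_s$. Hence a class lies in $\cC_+\cap\cC_-$ if and only if
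\begin{equation}\label{eq:van}
\Delta_s(k)=0\ \text{ whenever }\ 0\le k\le s-2\ \text{ or }\ d+s<k<a .
\end{equation}

For $0\le k<N$, let $k^*$ be the largest integer below $a$ that is congruent to $k$ modulo $N$. Thus $k^*=k+\bar aN$ for $k<t$, and $k^*=k+(\bar a-1)N$ for $k\ge t$. The unknown $\Delta_s(k)$ is not set to zero by \eqref{eq:van} exactly when $s$ belongs to the integer interval
\[
I_k=[k^*-d,\ k+1].
\]
Each $s\in\bigcup_kI_k$ contributes one nontrivial equation \eqref{eq:sum}, and different values of $s$ involve different unknowns. Therefore
\[
\dim(\cC_+\cap\cC_-)=\sum_{k=0}^{N-1}|I_k|-\Big|\bigcup_{k=0}^{N-1}I_k\Big| .
\]
With $\mu=d+1-(\bar a-1)N$ we have
\[
I_k=\begin{cases}[k+1+N-\mu,\ k+1],&0\le k<t,\\ [k+1-\mu,\ k+1],&t\le k<N.\end{cases}
\]
If $\mu<0$, all these intervals are empty and $\delta(a,d)=0$. If $\mu\ge0$, their union is $[t+1-\mu,N]$, and the dimension equals
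\begin{align*}
&(N-t)(\mu+1)+t(\mu+1-N)_+-(N-t+\mu)\\
&\qquad=(N-1-t)\mu+t(\mu+1-N)_+=\delta(a,d).
\end{align*}
The last two assertions of the proposition follow because $\delta(a_i,d)=0$ exactly when $d<\gamma(a_i)$, and $\gamma$ is nondecreasing.

\subsection{Proof of Corollary \ref{cor:finite}}

Both systems are blocked over the intervals $[jN,(j+1)N-1]$. We use two known facts about a system with at most $n$ states.

The first is the fundamental lemma \cite{willems}, \cite{waarde}. If the system is reachable and a recorded input is persistently exciting of order $n+l$, then every input-output trajectory of length $l$ is a linear combination of the windows of length $l$ of the record.

The second is that, if the output can be held at zero for $n$ steps from a given state, then it can be held at zero forever from that state. Indeed, the states from which this is possible for $l$ steps form a decreasing chain of subspaces, and the chain is stationary as soon as two consecutive terms agree.

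The blocked version of $\Sigma$ is reachable because $(A,B)$ is. By the first fact with $l=n+1$, any $n+1$ consecutive blocks of measurements of $\Sigma$ can be produced by $\Sigma'$.

Now fix a measured sequence of $\Sigma$. Suppose that one trajectory of $\Sigma'$ produces its blocks $0,\dots,j$, where $j\ge n$. Take a second trajectory that produces the blocks $j-n+1,\dots,j+1$. Their difference has zero measured output on $n$ blocks. By the second fact, we can add a trajectory with zero measured output to the second one so that the two states agree at the beginning of block $j-n+1$. Concatenation then produces the blocks $0,\dots,j+1$. By induction and periodicity, $\Sigma'$ is a rival. Theorem \ref{thm:index} shows that it is reachable and that $\cB(\Sigma')=\cB(\Sigma)$.

Both recorded trajectories therefore extend to $\ZZ$. The difference of their outputs is the output of a trajectory $(x,u)$ of $\Sigma$ whose measured samples vanish on $[0,JN-1]$. Persistency of excitation implies $J\ge n+1$. So the measured output can be held at zero forever from each of $x(0)$ and $x(N)$, and reconstructibility gives $x(0)=x(N)=0$. As $M_N(0)$ has full column rank, $u(0)=0$, and hence $x(1)=0$. As $D_1$ has full column rank, $u$ and $x$ vanish successively on $[1,N]$, $[N+1,2N]$, and so on up to time $(J-1)N$. This proves the corollary.

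\subsection{Proof of Lemma \ref{lem:general}}

The phases are chosen as in the classical cycle lemma. By tallness, $\sum_{k=0}^{t-1}(c(k)-m)$ tends to $+\infty$ with $t$. Let $\alpha$ minimize this sum over $t\ge0$. Then
\begin{equation}\label{eq:cycle}
c(\alpha)+\dots+c(\alpha+l-1)\ge lm\qquad(l\ge1).
\end{equation}
Choose $\beta$ in the same way in reversed time. Generically all $b_j$ are at least $N-1$. We verify the three conditions of Lemma \ref{lem:test} for generic $(f_1,\dots,f_p)\in W^p$.

In each case, the sequences that could violate the condition fall, up to a scalar factor, into finitely many complex algebraic families. We show that every sequence imposes more independent linear equations on $(f_1,\dots,f_p)$ than the dimension of its family. The pairs consisting of a tuple and a violating sequence then form a set of dimension less than $p\dim W$. Its projection lies in a proper algebraic subset of the complexification of $W^p$, and the real points of that subset form a proper algebraic subset of $W^p$.

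For condition 1), write $Z_0=z_0^N$ and
\[
\ell(k)=\sum_{\omega\in\Omega}(\omega z_0)^kv_\omega ,
\]
where $\Omega$ is a nonempty set of $N$-th roots of unity and $0\ne v_\omega\in\CC^m$. Counting $z_0$ and removing the scalar factor, the family with given $\Omega$ has dimension $m|\Omega|$. The outputs are
\[
y_i(k)=z_0^k\sum_{\omega\in\Omega}\omega^kf_i(\omega z_0)v_\omega .
\]
Since $b_j\ge N-1$, Lagrange interpolation shows that $f\mapsto(f(\omega z_0)v_\omega)_{\omega\in\Omega}$ is surjective. The number of independent equations on $f_i$ is thus the rank of the matrix $[\omega^k]$, with $k\in T_i\cap[0,N-1]$ and $\omega\in\Omega$. This is a submatrix of the Fourier matrix, so its singular values are at most $\sqrt N$. Its entries have modulus one, so comparison with the Frobenius norm shows that its rank is at least $|T_i\cap[0,N-1]|\,|\Omega|/N$. By tallness, the sum of these ranks over $i$ exceeds $m|\Omega|$.

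For condition 2), only the restriction of $\ell$ to $k\ge\alpha$ matters. Let its last nonzero value occur at time $\alpha+l-1$, where $1\le l\le N$. The family with given $l$ has dimension $lm-1$. For $k\in T_i\cap[\alpha,\alpha+l-1]$, the equation $y_i(k)=0$ involves the coefficient of $z^{\alpha+l-1-k}$ in $f_i$ nontrivially, and involves no higher coefficient. All these coefficients are free because $b_j\ge N-1$. The equations are therefore independent, and by \eqref{eq:cycle} there are at least $lm$ of them.

Condition 3) becomes condition 2) for the reversed pattern when $\ell_j(k)$ is replaced by $\ell_j(b_j-k)$ and each entry $f_{ij}(z)$ by $z^{b_j}f_{ij}(1/z)$. The choice of $\beta$ then gives the same count, and the lemma follows.

\end{document}
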